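# A short proof of the well-posedness of the robust counterpart

Claude

*Autonomous unpublished manuscript*

Werner proved that the robust counterpart of a convex conic program with compact decision set and continuous data is stable for small uncertainty sets around a parameter at which the Slater condition holds. The feasible set and the optimal value depend continuously on the uncertainty set, and the set of optimal solutions is upper semicontinuous. This exposition derives all three statements from one estimate: a short step towards the Slater point turns a point which is feasible for one uncertainty set into a point which is feasible for a nearby one, at almost the same worst-case cost. No scalarization, duality or theorem of parametric optimization is needed. The argument gives explicit moduli of continuity for the feasible set and the optimal value, and it uses neither convexity of the objective nor convexity of the uncertainty sets. If, in addition, the nominal solution is unique, consistency of robust estimators follows, in particular in mean-variance portfolio optimization.

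*Key words:* robust optimization; well-posedness; Slater condition; consistency

*MSC2000 Subject Classification:* Primary: 90C31, 90C25; Secondary: 90C34, 62P05

## 1. Motivation and introduction.

The data of an optimization problem are rarely known exactly. The robust counterpart of Ben-Tal and Nemirovski [2] deals with this by demanding feasibility for every parameter in an uncertainty set and by minimizing the worst-case cost. But the uncertainty set is itself chosen or estimated, so one would like small changes of this set to have small effects. For convex conic problems with compact decision set, Theorem 2.3 of Werner [12] confirms this for all sufficiently small uncertainty sets around a parameter which admits a Slater point. The convergence and consistency results of [12] rest on this theorem.

The proof in [12] first turns the conic constraint into a scalar one by means of a compact base of the dual cone. It then shows that the worst-case objective and constraint are jointly continuous in the decision and the uncertainty set, and finally invokes several stability theorems of Bank et al. [1]. Behind these theorems stands the classical scheme of Berge [3] and Hogan [8]: upper and lower semicontinuity of the feasible set are established by two different arguments, and the maximum theorem is applied afterwards.

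Later work has treated related settings. Chan and Mar [6] obtain Lipschitz continuity of the optimal value and upper semicontinuity of the optimal set for robust linear problems, where the feasible set may be unbounded. They pass to linear semi-infinite programs over a common index set and apply results of Cánovas et al. [4, 5]. Crespi, Kuroiwa and Rocca [7] study uncertainty which affects only the objective. Mohajerin Esfahani, Sutter and Lygeros [9] use a Slater point to bound the change in the optimal value of a robust convex program whose constraint is relaxed.

This exposition contributes the following, under the assumptions of Sections 1.2 and 1.4:

- Werner's theorem is proved from a single lemma, which moves feasible points from one uncertainty set to another. The two sets play symmetric roles, so both halves of each continuity statement are the same inequality. The scalarization, the joint continuity of the worst-case functions and the maximum theorem all drop out. From analysis, only uniform continuity and sequential compactness are used.
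- The same lines give explicit bounds for the feasible set and the optimal value. These are Lipschitz bounds if the data are Lipschitz continuous.
- Convergence and consistency of robust solutions are shown to require uniqueness only for the nominal problem at the true parameter.

The ingredients of the lemma are not new. Restoring feasibility by a convex combination with a Slater point is the device behind Robinson's error bound [11]. Pairing each parameter of one set with a nearest parameter of the other is used by Chan and Mar [6]; Reem, Reich and De Pierro [10] similarly compare the suprema of a uniformly continuous function over two nearby sets. The point made here is that these two devices, applied together and directly to the conic constraint, already constitute the whole proof. No result of the cited papers is used below.

The remainder of this section fixes the setting. Section 2 contains the proof, its corollaries and an example. Sections 3 and 4 turn to consistency and to portfolio optimization.

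### 1.1 Setup.

For a parameter $u$ in a set $\bar U$, the nominal problem is

$$\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad g(x,u)\in -K. \tag{$P_u$}$$

All norms are Euclidean, $B_r(a)$ is the closed ball of radius $r$ around $a$, and $B_r:=B_r(0)$. We write $a\le_K b$ for $b-a\in K$.

### 1.2 Basic assumptions.

The following is assumed throughout.

- $X\subset\mathbb R^n$ is non-empty, convex and compact, $\bar U\subset\mathbb R^d$ is non-empty and compact, and $K\subset\mathbb R^m$ is a closed convex cone.
- $f:X\times\bar U\to\mathbb R$ and $g:X\times\bar U\to\mathbb R^m$ are continuous.
- $g$ is $K$-convex in $x$, that is, for all $x,y\in X$, $v\in\bar U$ and $t\in[0,1]$,
$$g((1-t)x+ty,v)\le_K(1-t)g(x,v)+t\,g(y,v).$$

These conditions are part of the assumptions of [12]. There it is further required that $f$ be convex in $x$, that all uncertainty sets be convex, and that some point be feasible for every parameter in $\bar U$. None of this is needed here.

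### 1.3 Basic properties.

Let $D$ be the diameter of $X$. For $r\ge0$, let $\omega(r)$ be the supremum of

$$\max\{\,|f(x,v)-f(y,w)|,\ \|g(x,v)-g(y,w)\|\,\}$$

over all $(x,v),(y,w)\in X\times\bar U$ with $\|x-y\|+\|v-w\|\le r$. Since $X\times\bar U$ is compact, $\omega$ is finite, and $\omega(r)\to0$ as $r\to0$ by uniform continuity.

**DEFINITION 1.1** *For non-empty compact sets $A,A'$, the Hausdorff excess and the Hausdorff distance are*

$$e_H(A,A'):=\max_{a\in A}d(a,A'),\qquad d_H(A,A'):=\max\{e_H(A,A'),e_H(A',A)\},$$

*where $d(a,A'):=\min_{a'\in A'}\|a-a'\|$. The non-empty compact subsets of a set $W$, equipped with $d_H$, form the space $\mathcal C(W)$. A mapping $\mathcal F$ with non-empty compact values is Hausdorff upper semicontinuous at $U$ if $e_H(\mathcal F(V),\mathcal F(U))\to0$ as $V\to U$. It is Hausdorff continuous at $U$ if the same holds with $d_H$ in place of $e_H$.*

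### 1.4 Regularity assumption.

The Slater condition at a given $u\in\bar U$ reads:

$$\text{there is an } s\in X \text{ with } g(s,u)\in\operatorname{int}(-K). \tag{$SC_u$}$$

If it holds, choose $\rho>0$ with $g(s,u)+B_{2\rho}\subset-K$, and then $\delta=\delta(u)>0$ with $\omega(2\delta)\le\rho$. Put $W:=\bar U\cap B_{2\delta}(u)$. For $w\in W$ we have $\|g(s,w)-g(s,u)\|\le\rho$, and hence

$$g(s,w)+B_\rho\subset-K\qquad\text{for all } w\in W. \tag{1.1}$$

## 2. Robust optimization.

### 2.1 The robust counterpart.

For $U\in\mathcal C(\bar U)$ let

$$F(x,U):=\max_{v\in U}f(x,v),\qquad \Phi(U):=\{x\in X\mid g(x,v)\in-K\ \text{ for all } v\in U\}.$$

The robust counterpart is the problem

$$\min_{x\in\Phi(U)}F(x,U), \tag{$RC_U$}$$

with optimal value $f^*(U)$ and optimal set $\mathcal S(U)$. For $U=\{u\}$ it is $(P_u)$.

The set $\Phi(U)$ is compact, being an intersection of closed subsets of $X$. The function $F(\cdot,U)$ is lower semicontinuous, being a supremum of continuous functions. Thus $\mathcal S(U)$ is non-empty and compact whenever $\Phi(U)\ne\emptyset$. Under $(SC_u)$ this is the case for all $U\in\mathcal C(W)$, because $s\in\Phi(U)$ by (1.1).

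**DEFINITION 2.1** (cf. [12]) *A set $U\in\mathcal C(\bar U)$ is $\delta$-small around $u\in\bar U$ if $U\subset B_\delta(u)$. It is $\delta$-small if this holds for some $u\in\bar U$.*

### 2.2 Well-posedness of $(RC_U)$.

Let $(SC_u)$ hold, and let $s,\rho,\delta,W$ be as in Section 1.4. For $h\ge0$ define

$$\alpha(h):=\frac{D\,\omega(h)}{\omega(h)+\rho},\qquad \beta(h):=\omega\bigl(h+\alpha(h)\bigr).$$

Both quantities tend to zero with $h$. The next lemma says that the slack of the Slater point pays for a change of the uncertainty set.

**LEMMA 2.1** *Let $U,V\in\mathcal C(W)$ and $h:=d_H(U,V)$. For each $x\in\Phi(U)$ there is a $y\in\Phi(V)$ with*

$$\|y-x\|\le\alpha(h)\qquad\text{and}\qquad F(y,V)\le F(x,U)+\beta(h).$$

**PROOF.** Put $t:=\omega(h)/(\omega(h)+\rho)$ and $y:=(1-t)x+ts\in X$. Then $\|y-x\|\le tD=\alpha(h)$.

Given $w\in V$, pick $v\in U$ with $\|v-w\|\le h$. The vector $e:=(1-t)\bigl(g(x,w)-g(x,v)\bigr)$ has norm at most $(1-t)\omega(h)=t\rho$, so $t\,g(s,w)+e\in-K$ by (1.1). Since also $g(x,v)\in-K$, the $K$-convexity of $g$ yields

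$$g(y,w)\ \le_K\ (1-t)g(x,w)+t\,g(s,w)\ =\ (1-t)g(x,v)+\bigl(t\,g(s,w)+e\bigr)\ \le_K\ 0 .$$

Moreover $\|y-x\|+\|w-v\|\le\alpha(h)+h$, so

$$f(y,w)\le f(x,v)+\beta(h)\le F(x,U)+\beta(h).$$

As $w\in V$ was arbitrary, the lemma follows. $\square$

We can now prove the main result.

**THEOREM 2.1** *Let the assumptions of Section 1.2 and $(SC_u)$ hold, and let $\rho,\delta,W$ be chosen as in Section 1.4. Then for all $U,V\in\mathcal C(W)$, with $h:=d_H(U,V)$,*

(i) $d_H(\Phi(U),\Phi(V))\le\alpha(h)$,

(ii) $|f^*(U)-f^*(V)|\le\beta(h)$,

(iii) $e_H(\mathcal S(V),\mathcal S(U))\to0$ *if $U$ is fixed and $h\to0$.*

*In particular, at every $U$ which is $\delta$-small around $u$, and with respect to arbitrary perturbations in $\mathcal C(\bar U)$, the mapping $\Phi$ is Hausdorff continuous, $f^*$ is continuous and $\mathcal S$ is Hausdorff upper semicontinuous.*

**PROOF.** Lemma 2.1 gives $e_H(\Phi(U),\Phi(V))\le\alpha(h)$. Applied to some $x\in\mathcal S(U)$, it gives $f^*(V)\le f^*(U)+\beta(h)$. Exchanging $U$ and $V$ proves (i) and (ii).

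For (iii), let $V_k\in\mathcal C(W)$ with $h_k:=d_H(U,V_k)\to0$, and let $x_k$ be a point of $\mathcal S(V_k)$ farthest from $\mathcal S(U)$. By Lemma 2.1 and (ii), there are $y_k\in\Phi(U)$ with $\|y_k-x_k\|\to0$ and

$$F(y_k,U)\le f^*(V_k)+\beta(h_k)\le f^*(U)+2\beta(h_k).$$

Thus $(y_k)$ is a minimizing sequence for the fixed problem $(RC_U)$. Since $\Phi(U)$ is closed and $F(\cdot,U)$ is lower semicontinuous, its cluster points lie in $\mathcal S(U)$. These are also the cluster points of $(x_k)$, so $d(x_k,\mathcal S(U))\to0$ by compactness of $X$.

Finally, if $U\subset B_\delta(u)$, then every $V\in\mathcal C(\bar U)$ with $d_H(U,V)\le\delta$ belongs to $\mathcal C(W)$. This gives the last statement. $\square$

Restricted to convex uncertainty sets, the last statement of the theorem is Theorem 2.3 of [12].

**REMARK 2.1** If the data are Lipschitz continuous, say $\omega(r)\le Lr$, then (i) and (ii) give, for all $U,V\in\mathcal C(W)$,

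$$d_H(\Phi(U),\Phi(V))\le\frac{LD}{\rho}\,d_H(U,V),\qquad |f^*(U)-f^*(V)|\le L\Bigl(1+\frac{LD}{\rho}\Bigr)d_H(U,V).$$

The following two corollaries contain Corollaries 2.1 to 2.3 of [12].

**COROLLARY 2.1** *Under the assumptions of Theorem 2.1, let $U_k\to\{u\}$ in $\mathcal C(\bar U)$. Then $\mathcal S(U_k)\neq\emptyset$ for large $k$, and for any choice of $x_k\in\mathcal S(U_k)$, every cluster point of $(x_k)$ solves $(P_u)$. If $(P_u)$ has a unique solution $x^*(u)$, then $x_k\to x^*(u)$.*

**PROOF.** For large $k$ we have $U_k\in\mathcal C(W)$. Theorem 2.1(iii) with $U=\{u\}$ shows that the distance from $x_k$ to the closed set $\mathcal S(\{u\})$ tends to zero. $\square$

**COROLLARY 2.2** *Let the assumptions of Section 1.2 hold, and let $(SC_u)$ hold for all $u\in\bar U$. Then there is a single $\delta_0>0$ such that $\Phi$ is Hausdorff continuous, $f^*$ is continuous and $\mathcal S$ is Hausdorff upper semicontinuous at every $\delta_0$-small set. If the robust solutions are unique, $\mathcal S(U)=\{x^*(U)\}$, then $U\mapsto x^*(U)$ is continuous at every $\delta_0$-small set.*

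**PROOF.** Cover $\bar U$ by finitely many open balls with centers $u_i\in\bar U$ and radii $\delta(u_i)/2$, and let $\delta_0$ be the smallest of these radii. Each $\delta_0$-small set is $\delta(u_i)$-small around some $u_i$, so Theorem 2.1 applies. For singletons, $e_H(\mathcal S(V),\mathcal S(U))=\|x^*(V)-x^*(U)\|$. $\square$

### 2.3 Example.

The restriction to small sets serves to provide one Slater point for all parameters involved. It cannot simply be omitted, even if every nominal problem has a Slater point and a strictly convex objective.

**EXAMPLE 2.1** Let $X$ be the closed unit disc in $\mathbb R^2$, $\bar U=[0,3\pi/2]$, $K=\mathbb R_+$, and

$$f(x,v)=x_1^2+(x_2+1)^2,\qquad g(x,v)=x_1\cos v+x_2\sin v .$$

Problem $(P_v)$ has the Slater point $-(\cos v,\sin v)$, and the origin is feasible for all $v$.

The constraints for $v=0$ and $v=\pi$ force $x_1=0$, and it follows that $\Phi([0,\pi])=\{0\}\times[-1,0]$. For $0<\varepsilon\le\pi/2$, the constraint for $v=\pi+\varepsilon$ adds $x_2\ge0$, so $\Phi([0,\pi+\varepsilon])=\{(0,0)\}$. The optimal value jumps from $0$ to $1$, and the solution jumps from $(0,-1)$ to $(0,0)$. Hence all three continuity properties fail at $U=[0,\pi]$.

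## 3. Consistency of robust optimization.

Now suppose that the uncertainty set is computed from a sample, for instance as a confidence region for the true parameter $u$.

**DEFINITION 3.1** (cf. [12]) *Random non-empty compact sets $U_N$ are consistent for $u$ if $d_H(U_N,\{u\})\to0$ in probability. They are strongly consistent if this convergence holds almost surely.*

The next theorem contains Theorem 3.3 of [12]. That result assumes the Slater condition at every parameter and uniqueness for every robust counterpart. Here both are needed only for $(P_u)$.

**THEOREM 3.1** *Let the assumptions of Section 1.2 and $(SC_u)$ hold, and let $(P_u)$ have a unique solution $x^*(u)$. Let $U_N\in\mathcal C(\bar U)$ be consistent for $u$, and let $\hat x_N$ be $X$-valued random variables with $\hat x_N\in\mathcal S(U_N)$ whenever this set is non-empty. Then $\hat x_N\to x^*(u)$ in probability, and $\mathbf E[\hat x_N]\to x^*(u)$. If the sets $U_N$ are strongly consistent, then $\hat x_N\to x^*(u)$ almost surely.*

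**PROOF.** Let $\varepsilon>0$. By Theorem 2.1 there is an $\eta>0$ such that $d_H(U,\{u\})\le\eta$ implies $\emptyset\ne\mathcal S(U)\subset B_\varepsilon(x^*(u))$. Therefore

$$\{\|\hat x_N-x^*(u)\|>\varepsilon\}\subset\{d_H(U_N,\{u\})>\eta\}\qquad\text{for all } N. \tag{3.1}$$

This transfers both modes of convergence from $U_N$ to $\hat x_N$. The expectations converge because $X$ is bounded. $\square$

## 4. Application to mean-variance portfolio optimization.

Let $X\subset\{x\in\mathbb R^n\mid x^\top\mathbf 1=1\}$ be a non-empty, convex and compact set of portfolios, and fix $\lambda\in[0,1]$. For a vector $r$ of expected returns and a positive definite covariance matrix $C$, let

$$f(x,(r,C)):=(1-\lambda)\sqrt{x^\top Cx}-\lambda\,x^\top r .$$

Let $(\mu,\Sigma)$ be the true parameters, with $\Sigma$ positive definite.

For $\lambda<1$, the function $f(\cdot,(\mu,\Sigma))$ has a unique minimizer $x^*$ on $X$. Indeed, two distinct portfolios are linearly independent, so the triangle inequality for the norm $\sqrt{x^\top\Sigma x}$ is strict and the objective is strictly convex on $X$. For $\lambda=1$ we assume that the minimizer $x^*$ is unique.

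**THEOREM 4.1** *In this setting, let $U_N$ be random non-empty compact sets of pairs $(r,C)$, with $C$ symmetric, which are (strongly) consistent for $(\mu,\Sigma)$. Let $\hat x_N$ be $X$-valued random variables which minimize $F(\cdot,U_N)$ over $X$ whenever all matrices in $U_N$ are positive definite. Then $\hat x_N\to x^*$ in probability (almost surely).*

**PROOF.** Let $\bar U$ be a closed ball around $(\mu,\Sigma)$ in which all matrices are positive definite, and take $K=\mathbb R_+$ and $g\equiv-1$. The assumptions of Section 1.2 and the Slater condition hold. In the proof of Theorem 3.1, choose $\eta$ below the radius of $\bar U$. Then $d_H(U_N,\{(\mu,\Sigma)\})\le\eta$ implies $U_N\subset\bar U$, so (3.1) remains valid and the claim follows. $\square$

This recovers Theorem 4.2 of [12] and, for one-point sets $U_N$, the consistency of the plug-in portfolio. For $\lambda=1$, the robust problems need not have unique solutions.

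## 5. Conclusion and outlook.

For continuous data, a compact convex decision set and a $K$-convex constraint, the stability of the robust counterpart near a parameter with a Slater point comes down to one convex combination. Reading it in both directions bounds the change in the feasible set and in the optimal value. It also turns solutions of perturbed problems into a minimizing sequence of the unperturbed one, which gives upper semicontinuity of the optimal set.

Two questions are not addressed here:

- Which coercivity conditions allow a comparably short treatment of unbounded decision sets, covering also the linear results of [6]?
- How far does the argument extend to uncertain equality constraints, where no Slater point exists?

## References

[1] B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer. *Non-Linear Parametric Optimization*. Birkhäuser, Basel, 1983.

[2] A. Ben-Tal and A. Nemirovski. Robust convex optimization. *Mathematics of Operations Research*, 23(4):769–805, 1998.

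[3] C. Berge. *Topological Spaces*. Oliver & Boyd, Edinburgh, 1963.

[4] M. J. Cánovas, M. A. López, J. Parra, and M. I. Todorov. Stability and well-posedness in linear semi-infinite programming. *SIAM Journal on Optimization*, 10(1):82–98, 1999.

[5] M. J. Cánovas, M. A. López, J. Parra, and F. J. Toledo. Lipschitz continuity of the optimal value via bounds on the optimal set in linear semi-infinite optimization. *Mathematics of Operations Research*, 31(3):478–489, 2006.

[6] T. C. Y. Chan and P. A. Mar. Stability and continuity in robust linear and linear semi-infinite optimization. arXiv:1509.06640, 2015.

[7] G. P. Crespi, D. Kuroiwa, and M. Rocca. Robust optimization: Sensitivity to uncertainty in scalar and vector cases, with applications. *Operations Research Perspectives*, 5:113–119, 2018.

[8] W. W. Hogan. Point-to-set maps in mathematical programming. *SIAM Review*, 15(3):591–603, 1973.

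[9] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60(1):46–58, 2015.

[10] D. Reem, S. Reich, and A. De Pierro. Stability of the optimal values under small perturbations of the constraint set. arXiv:1902.02363, 2019.

[11] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13(2):271–273, 1975.

[12] R. Werner. Consistency of robust optimization with application to portfolio optimization. Preprint, Optimization Online, 2010.
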